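\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\Os}{O^{*}}

\title{The shape of the set of maximum likelihood trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Jukes--Cantor model, the likelihood of a single branch length has at most one stationary point. We show that when the whole tree is estimated, the set of optimal trees under the same model can have any shape. For every nonempty compact set $K$ defined by polynomial equations and weak inequalities over $\mathbb{Q}$, we construct an alignment without gaps whose set of maximum likelihood trees is homeomorphic to $K$. The maximum is taken over all topologies and all branch lengths, and the homeomorphism is given by exponentiated distances between taxa, translated and rescaled. In particular, every finite simplicial complex and every real algebraic number occurs.

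The construction takes polynomial time. We deduce that maximum likelihood phylogeny, previously known to be NP-hard, is complete for the existential theory of the reals. Even finding the topology of one optimal tree is as hard as deciding whether a system of polynomial equations has a real solution. All of these results hold for the symmetric model on any number $r\ge2$ of states.
\end{abstract}

\section{Introduction}

Maximum likelihood programs in phylogenetics optimize one branch length at a time. For the simplest substitution models each such step is well behaved, because the one-dimensional likelihood has at most one stationary point \cite{FT,DM}. Dinh and Matsen \cite{DM} showed that this fails completely for the Kimura 2-parameter model, whose one-dimensional likelihoods approximate every non-negative continuous function with a finite limit, after translation and rescaling. They left the full likelihood function for future work. The question is whether the binary and Jukes--Cantor models keep any of their simplicity when the whole tree is estimated.

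Some pathologies are known. Steel \cite{Steel} found four binary sequences with two optimal vectors of branch lengths, and Chor, Hendy, Holland and Penny \cite{CHHP} found data with a curve of optima. Algebraic degrees of the likelihood equations have been computed for small trees \cite{HKS}. Finding a maximum likelihood tree is NP-hard \cite{CT,Roch}. On a fixed tree the binary model admits an approximation scheme, but no fully polynomial one unless $\mathrm{RP}=\mathrm{NP}$ \cite{FG}. For data generated by the binary model on short branches, the likelihood is concave near the true parameter \cite{CLR}. These results do not say which sets of optima are possible, or which complexity class captures the problem.

In this work we answer both questions for all symmetric models. Every nonempty compact set defined by rational polynomial equations and weak inequalities is the set of maximum likelihood trees of some alignment, in coordinates given by distances between taxa (Theorem~\ref{universal}). The statement is exact, and nothing about the tree is fixed in advance. It is an analogue of Mn\"ev's universality theorem for point configurations \cite{Mnev}, and of Datta's for Nash equilibria \cite{Datta}.

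We then prove that deciding whether the maximum likelihood reaches a given value is complete for $\ER$, the class of problems that reduce in polynomial time to real solvability of polynomial systems (Theorem~\ref{complexity}). This class contains NP and is widely believed to be larger. The difficulty does not come from asking for an exact numerical answer. It is $\ER$-hard to tell whether a given set of taxa forms a clade in the optimal trees, even when they all agree on this.

The construction starts from the frequency patterns of \cite{DM}, and from the observation made there that permuted copies of a subtree cancel each other. In \cite{DM} all branches but one are fixed by hypothesis. Here the data must fix most branch lengths exactly while leaving the others exactly free. We hide the free parameters in the points where groups of very similar sequences attach to the tree, since a site at which a group is constant cannot detect this point. A few further sites read the attachment points in pairs and impose equations on them.

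Two other ideas are borrowed. Padding with constant sites to force short branches is standard in hardness proofs \cite{CT,Roch}. Building polynomial equations from addition and inversion on a very small interval follows \cite{AAM,MS}.

\section{Background and Definitions}

\subsection{Symmetric models of sequence evolution}

Fix $r\ge2$ and let $\Omega=\mathbb{Z}/r\mathbb{Z}$. A \emph{tree} $T$ is an unrooted binary topology on the taxa, with a length $t_e\in[0,\infty]$ on each edge. We call $\theta_e=e^{-t_e}\in[0,1]$ the \emph{parameter} of $e$. The stationary distribution is uniform, and the transition probability from $i$ to $j$ along $e$ is
\[
\theta_e\mathbf{1}\{i=j\}+(1-\theta_e)/r .
\]
Up to the unit of time, $r=2$ is the Cavender--Farris--Neyman model and $r=4$ is the Jukes--Cantor model. The ratio of an off-diagonal to a diagonal entry is
\[
q_e=J(\theta_e),\qquad J(x)=\frac{1-x}{1+(r-1)x},
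\]
and $J$ is an involution of $[0,1]$. The differences of states across the edges, which we call \emph{increments}, are independent of each other and of the state at any one vertex.

We write $d_T$ for path length, $T|G$ for the tree induced on a set $G$ of taxa, and $P_T(\omega)$ for the probability of a labeling $\omega$ of some of the taxa. This probability is invariant under permutations of $\Omega$.

An \emph{alignment} is a list of $S$ sites, each a labeling of all the taxa. If $\nu(\chi)$ is the fraction of sites equal to $\chi$, its likelihood is $e^{S\ell(T)}$, where
\[
\ell(T)=\sum_\chi\nu(\chi)\log P_T(\chi).
\]
We specify alignments by their rational weights $\nu$. The set of trees maximizing $\ell$ is denoted by $\mathcal M$. It is nonempty and compact in the parameters $\theta$.

\subsection{Frequency patterns}

A \emph{clade} is the part of a tree that hangs from a vertex, its \emph{top}, by a single edge, its \emph{stem}. We allow an edge to be subdivided to create a top. The \emph{pattern} of a labeling $\omega$ of the clade is
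\[
m_\omega(s)=P(\omega\mid\text{state $s$ at the top})/P(\omega).
\]
This is a normalized, exponentiated version of the frequency pattern of \cite{DM}. Put $\langle f,g\rangle=\frac1r\sum_sf(s)g(s)$ and $h(s)=r\mathbf 1\{s=0\}-1$, so that $\langle m_\omega,1\rangle=1$.

The \emph{strength} of a labeling, or of a set $E$ of labelings, is
\[
X(E)=\frac{r\,P(\text{state $0$ at the top}\mid E)-1}{r-1}.
\]
It has absolute value at most $1$, and the strength of a set is a weighted average of the strengths of its members. A labeling is \emph{pure} if $m_\omega=1+X(\omega)h$, and \emph{neutral} if $m_\omega=1$.

The Markov property and the identity $h^2=(r-2)h+r-1$ give the following rules.
\begin{enumerate}
\item Passing through an edge multiplies $m-1$ by the parameter of that edge. A single leaf labeled $0$ is pure, with strength equal to its parameter.
\item If two clades have the same top, their joint pattern there is $mm'/\langle m,m'\rangle$. Pure labelings of strengths $a$ and $b$ combine to a pure labeling of strength
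\begin{equation}\label{star}
a*b=\frac{a+b+(r-2)ab}{1+(r-1)ab},\qquad J(a*b)=J(a)J(b).
\end{equation}
\item If two disjoint clades have tops joined by a path whose parameters have product $\Theta$, then
\begin{equation}\label{pair}
P(\omega,\omega')=P(\omega)P(\omega')\bigl(1+\Theta\langle m_\omega-1,m_{\omega'}-1\rangle\bigr).
\end{equation}
\item For all edge parameters, $\sum_{k\in\Omega}m_{\omega+k}=r$.
\end{enumerate}

The constant labeling $0$ is therefore pure, with strength in $[0,1]$. We call this the \emph{strength of the clade}. At a site where it is constant, a clade of strength $a$ acts as a leaf with parameter $a$, apart from a factor equal to the probability that the clade is constant. By \eqref{star}, $a*b\ge\max(a,b)$ on $[0,1]$, and
\begin{equation}\label{join}
a,b=1-O(\mu)\quad\Longrightarrow\quad a*b=1-O(\mu^2).
\end{equation}

\subsection{Scales}

Throughout, $n$ bounds the size of the polynomial system to be encoded. Constants in $O(\cdot)$ depend only on $r$, and $\Os(\cdot)$ allows an additional factor $n^{O(1)}$. We take $1/\eps=Cn^C$ for a sufficiently large integer $C=C(r)$, and put
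\[
\mu_0=\eps,\qquad \mu_1=\eps^3,\qquad \mu_2=\eps^9,\qquad \delta=\eps^{10}.
\]

A family of rational numbers is \emph{tame} if they all become integers on multiplication by $D(1/\eps)$, where $D$ is a nonzero integer polynomial depending only on $r$. The values at $\eps$ of finitely many fixed rational functions over $\mathbb Q$ are tame. So are arbitrary sums, and products of boundedly many members, of a tame family. An alignment with tame weights needs only $n^{O(1)}$ sites.

\section{Freezing the branch lengths of a tree}

\subsection{Mute clades and frames}

A parameter is \emph{standard at scale $\mu$} if it is a fixed rational function of $\mu$ of the form $1-c\mu+O(\mu^2)$ with $c>0$.

\begin{Lemma}\label{mute}
For every standard $a$ there is a clade $N(a)$ with $r$ taxa and standard parameters that has strength $a$ and has a neutral labeling.
\end{Lemma}

\begin{proof}
We build a caterpillar with leaves labeled $0,\dots,r-1$, starting from one leaf with $q=\mu$. Suppose that the first $k$ leaves have a pattern proportional to $1$ on $\{0,\dots,k-1\}$ and to $g$ elsewhere, where $g=c\mu+O(\mu^2)$ and $c>0$. Join a leaf labeled $k$ with $q=g$. The joint pattern is proportional to $1$ on $\{0,\dots,k\}$ and to $g$ elsewhere. If $k+1<r$, continue through an edge with $q=\mu$. This replaces $g$ by
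\[
\frac{g+(k+1)\mu+(r-k-2)\mu g}{1+k\mu+(r-k-1)\mu g},
\]
which has the same form. After $r$ leaves the pattern is constant. By \eqref{join}, the constant labeling has strength $1-O(\mu^2)$ at the last vertex, so a standard stem gives the clade strength $a$.
\end{proof}

We call $N(a)$ a \emph{mute clade}. It can act as a leaf with parameter $a$, or as a missing taxon, according to how it is labeled. From mute clades we build two kinds of trees, called \emph{frames}.

The \emph{fork at scale $\mu$} consists of three clades with a common top $c$. One is a single leaf with parameter $a=J(\mu)$, whose edge is the \emph{handle}. The others, $N_1$ and $N_2$, are copies of $N(a)$. We fix a labeling $\beta_0$ of $N_1\cup N_2$ that is neutral on both.

The \emph{main frame} has scale $\eps$. Take $N(J(\eps))$, keep the leaf labeled $0$, and replace each other leaf by a mute clade whose strength is the parameter of that leaf. The result is a \emph{port}. The leaf that was kept is its \emph{terminal}, with parameter $a_0$. A port has strength $J(\eps)$ and has a neutral labeling. It can also be labeled neutrally on each of its $r-1$ mute clades, leaving the terminal alone.

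Now take two complete rooted binary trees of equal depth, called left and right, with $\Os(1)$ leaves. Join their roots by an edge, replace the leaves by ports, and give all remaining edges the parameter $J(\eps)/J(\eps^2)$. This is the main frame. By \eqref{star}, every clade made of whole ports has strength $J(\eps)$. Hence \emph{the strengths of all clades of all frames come from one finite list of rational functions of the scale}. The product of parameters between the tops of a left and a right terminal does not depend on the terminals. From now on it is denoted by $\Theta$.

\subsection{The freezing theorem}

Let $F$ be a frame at scale $\mu\in\{\mu_0,\mu_1,\mu_2\}$. Let the taxa be partitioned into nonempty groups $G_i$ of bounded size, indexed by the leaves of $F$. A tree $T$ \emph{expands} $F$ if each $G_i$ is a clade of $T$ and replacing these clades by leaves gives the topology of $F$. Give each new leaf the strength of its clade as parameter, and let $v(T)=(\log q_e)$ be the resulting vector indexed by the edges of $F$. We say that $T$ \emph{fits} $F$ if $v(T)$ equals the vector $v^0$ of $F$ itself.

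A \emph{reference tree} $T^0$ is a tree that fits $F$, has all lengths at least $\mu^{10}$, and has lengths $O(\mu^3)$ inside the groups, stems excepted.

A \emph{partial site} consists of a weight $\nu\geq0$, a set $I$ of \emph{active} leaves of $F$, a labeling $\omega$ of $\bigcup_{i\in I}G_i$, and a labeling $\beta$ of the other leaves of $F$. We require one of two conditions:
\begin{itemize}
\item $I\neq\emptyset$, and the other leaves are partitioned into clades of $F$ of bounded size, on each of which $\beta$ is neutral;
\item $I=\emptyset$, and $F$ is a fork.
\end{itemize}
The \emph{completion} of the partial site consists of the $r$ sites $(\omega,\beta+k)$, $k\in\Omega$, each of weight $\nu/r$. Here a label on a leaf of $F$ is copied to its whole group. Likewise, the \emph{split site} $\chi_e$ is $0$ on one side of the edge $e$ of $F$ and $1$ on the other.

Let $\nu_{(i)}$ be the total weight of the partial sites in which $i$ is active, and let $\pi_i(T)$ be the probability that $G_i$ is constant. Put
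\begin{equation}\label{flat}
\ell^\flat(T)=\sum_{\text{partial sites}}\nu\log P_T(\omega)+\sum_i(1-\nu_{(i)})\log\pi_i(T).
\end{equation}
This is the log-likelihood that we would have if the inactive groups were left out of each partial site, and were only known to be constant.

\begin{Theorem}\label{freeze}
Suppose that there are $\Os(1)$ partial sites, with tame weights of total $\Os(\mu^3)$, and let $T^0$ be a reference tree. One can compute in polynomial time tame positive weights $\nu_e=O(\mu)$ for the split sites and $\nu_0$ for the constant site $0$, with the following property. Together with the completions they form an alignment for which, with a constant $C_0$:
\begin{enumerate}
\item if $T$ fits $F$, then $\ell(T)=C_0+\ell^\flat(T)$;
\item if $T$ is any tree with $\ell(T)\ge\ell(T^0)-\mu^2$, then $T$ expands $F$ and
\[
\ell(T)\le C_0+\ell^\flat(T)-\mu^2\|v(T)-v^0\|^2 .
\]
\end{enumerate}
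\end{Theorem}

The proof is in the Appendix. Its main point is that averaging over the shifts $\beta+k$ makes the gradient in $v$ at $v^0$ independent of everything inside the groups. One choice of split weights then cancels this gradient exactly, for all trees at once.

\section{Branch lengths that remain free}

Attaching a stem at a point of a tree turns the tree into a clade. If only the tree and the strength of the clade are prescribed, the point can still move. We first compute what this movement does to a fork.

\begin{Lemma}\label{slider}
Consider a tree that fits the fork at scale $\mu$. Suppose that all groups are single taxa, except possibly the group $G$ at the handle, and that all lengths are $O(\mu)$. Attach a stem at a point $p$, obtaining a clade of strength $A>0$. Let $X$ be the strength of the set $E$ of labelings that are $0$ on $G$ and equal to some $\beta_0+k$ on $N_1\cup N_2$. Put $a=J(\mu)$.
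\begin{enumerate}
\item The stem has parameter $A(1+O(\mu^2))$, and so $|X|\le A(1+O(\mu^2))$.
\item If $p$ is on an edge of $N_1$ or $N_2$, then $|X|\le aA(1+O(\mu^2))$.
\item If $p$ is on the handle and $y\in[a,1]$ is the strength of $G$ at $p$, then every labeling in $E$ is pure with strength $X=A\varphi(y)$. The function $\varphi$ depends only on $\mu$, is strictly increasing, and satisfies $\varphi(1)=1$ and $\varphi(y)=y(1+O(\mu^2))$.
\item If $p$ is on the handle, the labeling that is $0$ on $G\cup N_1$ and $\beta_0$ on $N_2$ is pure with strength $(1-\rho)A+\rho X$. Here $\rho=\mu+O(\mu^2)$ is a fixed rational function of $\mu$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part 1 follows from \eqref{join}, applied to the two clades that meet at $p$.

For part 2, the condition that $E$ places on $N_1\cup N_2$ involves only the increments in these two clades. The condition on $G$ involves only the state at $c$ and the increments in the clade $G$. Given $E$, the state at $c$ therefore has law $(1+ah)/r$ and is independent of the difference between the states at $p$ and $c$. So the conditional probability of $0$ at $p$ lies between $(1-a)/r$ and $(1+(r-1)a)/r$. The strength at $p$ is thus at most $a$ in absolute value, and part 1 applies.

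For part 3, put $c_0=a\,(a*a)$. The edge from $p$ to $c$ has parameter $a/y$, so $N_1\cup N_2$ has strength $b=c_0/y$ at $p$. If the stem has parameter $\theta$, then $A=\theta\,(y*b)$, and the labelings in $E$ are pure with strength $\theta y$. Hence
\[
\varphi(y)=\frac{y}{y*b}=\frac{1+(r-1)c_0}{1+(r-2)c_0/y+c_0/y^2},
\]
which has the stated properties.

In part 4, $b$ is replaced by $\vartheta b$, where $\vartheta=a/(a*a)=1-r\mu+O(\mu^2)$. The resulting strength $X'$ satisfies
\[
(1+(r-1)\vartheta c_0)X'=\theta\bigl(y+\vartheta b+(r-2)\vartheta c_0\bigr)=(1-\vartheta)X+\vartheta(1+(r-1)c_0)A .
\]
This is the claim, with $\rho=(1-\vartheta)/(1+(r-1)\vartheta c_0)$.
\end{proof}

A \emph{gate} is a clade made of two nested forks. Take the \emph{inner} fork at scale $\mu_2$, and call the leaf on its handle the \emph{anchor}. Attach a stem at any point $p_2$ so as to obtain a clade of strength $J(\mu_1)$. Put this clade in place of the handle leaf of the \emph{outer} fork, at scale $\mu_1$. Its stem becomes the outer handle. Finally, attach a stem at any point $p_1$ of the resulting tree so as to obtain a clade of strength $a_0$.

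By Lemma~\ref{slider}(1), the points $p_1,p_2$ determine both stems, and both have positive finite length. The gate is \emph{regular} if $p_2$ is on the inner handle and $p_1$ is on the outer handle.

A gate has three \emph{readouts} $W,U,Z$, which are sets of labelings. In all three, the outer $N_1\cup N_2$ has any of the labelings $\beta_0+k$. The inner fork is labeled as follows:
\begin{itemize}
\item in $W$, it is constant $0$;
\item in $U$, it has any labeling from the set $E$ of Lemma~\ref{slider};
\item in $Z$, it has the labeling of Lemma~\ref{slider}(4).
\end{itemize}
Let $X_W,X_U,X_Z$ be their strengths. From now on $\rho$ refers to scale $\mu_2$, and $\varphi_0=1-r\mu_2+O(\mu_2^2)$ is the value of $\varphi$ at $J(\mu_2)$ on that scale.

\begin{Lemma}\label{gate}
Every gate has $|X_W|\le a_0(1+O(\mu_1^2))$. Moreover:
\begin{enumerate}
\item If $p_1$ is in the outer $N_1$ or $N_2$, then $|X_W|\le a_0(1-r\mu_1+O(\mu_1^2))$.
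\item Otherwise $X_W=a_0(1+O(\mu_1))$, and Lemma~\ref{slider} applies to the inner fork with $A=X_W$ and $X=X_U$, its part 4 giving $X_Z$. The point $p$ is $p_2$ if $p_1$ is on the outer handle, and is $p_1$ if $p_1$ is in the inner fork.
\item If $X_W=a_0(1-\mu_1/2+O(\mu_1^2))$, then $p_1$ is on the outer handle.
\item For each $X_W$ as in part 3 and each ratio $X_U/X_W\in(\varphi_0,1]$, exactly one regular gate has these strengths. Its lengths are finite and positive, except that the edge of the anchor has length $0$ when the ratio is $1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The first bound and part 1 are Lemma~\ref{slider}(1,2) for the outer fork. In part 2, the outer $N_1$ and $N_2$ are neutral and send the pattern $1$ towards $p_1$, so they can be deleted. What remains is the inner fork with a stem attached at $p$. If $p_1$ is in the inner fork, then $X_W=a_0(1+O(\mu_1^2))$ by Lemma~\ref{slider}(1) and \eqref{join}. Together with part 1, this gives part 3.

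For part 4, Lemma~\ref{slider}(3) shows that the ratio determines a unique $p_2$ on the inner handle, different from the centre. It then shows that $X_W$ determines the strength $y=1-\mu_1/2+O(\mu_1^2)$ of the inner fork at $p_1$. Along the outer handle this strength increases from $J(\mu_1)$ to $1-O(\mu_2^2)$, so it equals $y$ at exactly one point, which is interior.
\end{proof}

\section{Arithmetic with branch lengths}

\subsection{Linking gates}

Take the main frame, and assign the taxa of a gate as the group at each of $\Os(1)$ terminals. All other groups are single taxa. Keep one left terminal $o$ and one right terminal $l_0$ as single taxa. We give $o$ one readout, consisting of the label $0$. A tree is \emph{admissible} if it fits the main frame and each of the assigned groups is a gate.

A \emph{link} consists of a readout $R$ on the left, a readout $R'$ on the right, and a target $c\in(0,1)$. It is meant to enforce the equation $\Theta X_RX_{R'}=c$.

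We will need an estimate for trees that are only nearly optimal. Given $0\le\Delta\le\eps^{C'}$, with $C'=C'(r)$ sufficiently large, we write $x\approx y$ if $|x-y|\le\eps^{-O(1)}\sqrt\Delta$. When $\Delta=0$ this is equality.

\begin{Theorem}\label{links}
Given $\Os(1)$ links with tame targets, one can compute in polynomial time an alignment with $S=n^{O(1)}$ sites and a rational number $e^{S\ell^*}$ such that:
\begin{enumerate}
\item $\ell(T)\le\ell^*$ for every tree $T$.
\item Suppose that $T$ is admissible, and that each linked readout consists of pure labelings of a common positive strength. If $|\Theta X_RX_{R'}-c|\le\eta$ for every link, then $\ell(T)\ge\ell^*-\eps^{-O(1)}\eta$.
\item If $\ell(T)\ge\ell^*-\Delta$, then there is an admissible tree $T'$ with the topology of $T$ in which $\Theta X_RX_{R'}\approx c$ for every link. If $\Delta=0$, then $T'=T$.
\end{enumerate}
\end{Theorem}

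\begin{proof}
For each link, each $\omega\in R$ and $\omega'\in R'$, and each permutation $g$ of $\Omega$, define a \emph{link site} $(\omega,g\omega')$ of weight
\[
\eps^{27}\,\frac{1+c\,h(g(0))}{r!\,|R|\,|R'|}.
\]
It labels two of the groups. Up to permutations of $\Omega$, a link thus gives each of its readouts a total weight $\eps^{27}$, spread evenly over the labelings of the readout.

Let $T^0$ be the admissible tree whose gates are regular, with $y=1/(1+\mu_j/2)$ in Lemma~\ref{slider}(3) at scales $j=1,2$. Its parameters are rational. It and its restrictions serve as reference trees in the following three applications of Theorem~\ref{freeze}.

\emph{The inner fork of each gate.} The groups are single taxa. The partial sites have $I=\emptyset$ and are the inner parts of the linked readouts, with the weights just described. Their total weight is $\Os(\mu_2^3)$, and $\ell^\flat=0$. We obtain an alignment on the inner taxa. Its log-likelihood $\ell_{\rm in}$ is maximized only by the inner fork.

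\emph{The outer fork of each gate $G$.} The inner taxa form the one nontrivial group. The partial sites are the sites of the inner alignment, other than the constant sites added by Theorem~\ref{freeze}, with this group active and $\beta=\beta_0$. Their total weight is $\Os(\mu_1^3)$. By \eqref{flat}, $\ell^\flat$ is $\ell_{\rm in}$ plus a constant. We obtain an alignment on $G$ whose log-likelihood $\ell_G$ attains its maximum $\ell_G^*$ exactly at the trees that fit the outer fork and induce the inner fork. Its sites are the linked readouts, the completed inner split sites, the outer split sites, and added constant sites.

\emph{The main frame.} The partial sites are the link sites and, for each gate, its completed inner split sites and its outer split sites. In each of them one or two terminals are active. We label the mute clades in their ports neutrally, and every other port neutrally as a whole. The total weight is $\Os(\eps^3)$. The resulting alignment is the one we want. Its weights are tame.

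Suppose that $T$ expands the main frame. For a link site put
\[
\Gamma_T=\frac{P_T(\omega,g\omega')}{P_T(\omega)P_T(\omega')} .
\]
By \eqref{pair}, the average of $\Gamma_T$ over $g$ is $1$. So is the average of $1+c\,h(g(0))$. Therefore
\[
\mathcal D(T)=\sum_{\text{link sites}}\nu\log\frac{1+c\,h(g(0))}{\Gamma_T}
\]
is a positive combination of Kullback--Leibler divergences. By \eqref{flat},
\[
C_0+\ell^\flat(T)=\ell^*-\sum_G\bigl(\ell_G^*-\ell_G(T|G)\bigr)-\mathcal D(T)
\]
for a constant $\ell^*$. In particular, $\ell(T)=\ell^*-\mathcal D(T)$ for admissible $T$. Applying this to $T^0$ shows that $\ell^*\ge\ell(T^0)$. It also expresses $e^{S\ell^*}$ as a product of polynomially many rational numbers, each computable in polynomial time.

Under the hypotheses of part 2, formula \eqref{pair} gives $\Gamma_T=1+\Theta X_RX_{R'}h(g(0))$. This is at least $1-\Theta\ge\eps^2$, so $\mathcal D(T)\le\eps^{-O(1)}\eta$. This proves part 2.

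If $\ell(T)\ge\ell^*-\Delta$, then Theorem~\ref{freeze}(2) shows that $T$ expands the main frame and that
\begin{equation}\label{deficit}
\eps^2\|v(T)-v^0\|^2+\sum_G\bigl(\ell_G^*-\ell_G(T|G)\bigr)+\mathcal D(T)\le\ell^*-\ell(T)\le\Delta .
\end{equation}
All terms on the left are non-negative, which proves part 1.

Next apply Theorem~\ref{freeze}(2) to $T|G$, and then to its inner taxa. Both expand their forks, with $v\approx v^0$. Reset the inner forks, the outer forks and the main frame to their exact parameters, in this order, keeping each attachment point at the same relative position on its edge. This gives an admissible tree $T'$ with the same topology, in which each parameter has changed by $\approx0$. If $\Delta=0$, nothing changes.

Every readout labeling has probability at least $\eps^{O(1)}$, so $\Gamma_{T'}\approx\Gamma_T$. By \eqref{deficit} and Pinsker's inequality, $\Gamma_{T'}\approx1+c\,h(g(0))$. Average this over the permutations with $g(0)=0$. The average of $m_{g\omega'}-1$ is $X(\omega')h$, so \eqref{pair} gives $\Theta X(\omega)X(\omega')\approx c$. Averaging over $\omega\in R$ and $\omega'\in R'$ proves part 3.
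\end{proof}

\subsection{Circuits}

Define
\begin{gather*}
\gamma_j=1+\mu_j/2,\qquad \alpha_W=a_0/\gamma_1,\qquad \alpha_U=\alpha_W/\gamma_2,\\
\alpha_Z=(1-\rho)\alpha_W+\rho\alpha_U,\qquad \lambda=\rho\alpha_U/\alpha_Z .
\end{gather*}
Then $\lambda=\mu_2+O(\mu_2^2)$. The operations available to us are the weighted arithmetic and harmonic means
\[
\mathsf A(w,u)=(1-\lambda)w+\lambda u,\qquad \mathsf H(w,u)=\Bigl(\frac{1-\lambda}{w}+\frac\lambda u\Bigr)^{-1}.
\]

A \emph{circuit} has positive real variables, equations $x=b$ with $b\in\{1,1+\delta,\gamma_2\}$, and \emph{cells}. A cell is an ordered pair $(w,u)$ of variables. It imposes the inequalities $\gamma_2^{-1}\le u/w\le\gamma_2$, and it may also impose one equation $z=\mathsf A(w,u)$ or $z=\mathsf H(w,u)$. We always include the cell $(x,x)$ for each variable $x$, and call it the \emph{register} of $x$.

\begin{Lemma}\label{circuit}
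Let $K\subseteq[-n,n]^d$ be defined in $\mathbb R^d$ by equations $f_j(\xi)=0$ of degree at most $2$ with integer coefficients, and by some conditions $\xi_i\ge0$. Suppose that $n$ bounds $d$, the number of equations, and the absolute values of the coefficients. One can compute a circuit with $\Os(1)$ cells and with variables including $x_1,\dots,x_d$ such that, with $x_i=1+\delta\xi_i$:
\begin{enumerate}
\item The solutions of the circuit correspond bijectively to the points $\xi\in K$. In each solution all variables are $1+O(\mu_2)$, and all cell inequalities are strict unless a condition $\xi_i\ge0$ is tight.
\item If values in $[1/2,2]$ satisfy the equations of the circuit up to error $\eta$, then $|f_j(\xi)|\le\eps^{-O(1)}\eta$ for all $j$.
\item Suppose there are no sign conditions, $\xi\in[-n,n]^d$, and $|f_j(\xi)|\le\eta$ for all $j$. Then $\xi$ extends to values $1+\Os(\delta)$ that satisfy the cell inequalities, and satisfy the equations up to error $\eta$.
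\end{enumerate}
\end{Lemma}

\begin{proof}
We have
\[
\mathsf A\bigl(\mathsf A(1,x),\mathsf A(y,1)\bigr)=1+\lambda(1-\lambda)(x+y-2).
\]
So six cells, two of which share their output variable, express the relation $x+y=x'+y'$. With $\mathsf H$ in place of $\mathsf A$ they express $1/x+1/y=1/x'+1/y'$. The auxiliary variables are uniquely determined, and are means of $1,x,y,x',y'$.

Write $\hat x=x-1$. The relation $x+y=z+1$ says that $\hat z=\hat x+\hat y$. The relations $x+y=1+1$ and $1/x+1/y=1/z+1/z$ together say that $\hat z=-\hat x^2$.

Introduce $x_0=1+\delta$. Then $2\delta^2f_j(\xi)$ is a quadratic form in $\hat x_0,\dots,\hat x_d$. It is an integer combination of the squares $\hat x_i^2$ and $(\hat x_i+\hat x_k)^2$, with coefficients $\Os(1)$. Compute its positive and negative parts by repeated addition, and equate them. For a condition $\xi_i\ge0$, add the cell $(x_i,\gamma_2)$, which says that $1\le x_i\le\gamma_2^2$.

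Every solution of the circuit gives a point of $K$ and is determined by that point. Conversely, for $\xi\in[-n,n]^d$ all computed values are $1+\Os(\delta)$, and $\Os(\delta)$ is much smaller than $\mu_2$. This proves parts 1 and 3. For part 2, each of the relations above holds up to error $O(\eta/\lambda)$. Each $f_j$ uses a single layer of squarings and $\Os(1)$ additions, so the error in $2\delta^2f_j(\xi)$ is $\Os(\eta/\lambda)$.
\end{proof}

We now turn a circuit into gates and links. The number $\Theta$ need not be tame, so let $\widetilde\Theta$ be $\Theta$ rounded down to a multiple of $\delta$. Put $\kappa=\widetilde\Theta/\Theta=1-O(\delta)$. The \emph{value} of a readout $R$ is
\[
X_R/\alpha_R\ \text{ on the left},\qquad \kappa\alpha_R/X_R\ \text{ on the right}.
\]
For the readout of $o$ we take $\alpha=a_0$, so that its value is $1$. A link \emph{with factor} $b\ge1$ is a link with target $\widetilde\Theta\alpha_R\alpha_{R'}/b$. Its equation says that the value of $R'$ is $b$ times the value of $R$.

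Each cell $(w,u)$ receives a left gate and a right gate. In both, $W$ \emph{carries} the variable $w$ and $U$ carries $u$. If the cell imposes $z=\mathsf A(w,u)$, the left $Z$ carries $z$. If it imposes $z=\mathsf H(w,u)$, the right $Z$ carries $z$. Link every left readout to every right readout that carries the same variable, with factor $1$. For an equation $x=b$, link $o$ to a right readout carrying $x$, with factor $b$. All targets are tame, so Theorem~\ref{links} applies.

\begin{Lemma}\label{decode}
For these gates and links:
\begin{enumerate}
\item Suppose that an admissible tree satisfies every link equation up to $\approx$. Then the readouts carrying a variable have a common value in $[1/2,2]$ up to $\approx$, and these values satisfy the circuit up to $\approx$.
\item Suppose that values $1+O(\mu_2)$ of the variables satisfy the cell inequalities. Then each cell has a unique pair of regular gates in which $W$ and $U$ have the values $w$ and $u$. All their readouts consist of pure labelings of a common positive strength. The left $Z$ has value $\mathsf A(w,u)$, and the right $Z$ has value $\mathsf H(w,u)$.
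\end{enumerate}
\end{Lemma}

\begin{proof}
For part 1, consider the two gates of a cell, and mark the right one by a prime. The link between their readouts $W$ gives
\[
X_WX_W'\approx\kappa\alpha_W^2=a_0^2\bigl(1-\mu_1+O(\mu_1^2)\bigr).
\]
Since $r\ge2$, neither gate can fall under Lemma~\ref{gate}(1). So Lemma~\ref{gate}(2) applies to both. The link between their readouts $U$ now gives
\[
\frac{X_U}{X_W}\cdot\frac{X_U'}{X_W'}\approx\gamma_2^{-2}=1-\mu_2+O(\mu_2^2).
\]
By Lemma~\ref{slider}(1,2), the point $p$ is on the inner handle in both gates. Hence both ratios lie in $[\varphi_0,1]$, and
\begin{equation}\label{affine}
X_Z=(1-\rho)X_W+\rho X_U
\end{equation}
holds in both gates. All values are thus $1+O(\mu_1)$. Each variable is carried on both sides, by its register, so the links make its values agree up to $\approx$.

In terms of values, $X_U/X_W$ is $u/(\gamma_2w)$ on the left and $w/(\gamma_2u)$ on the right. That both are at most $1$ gives the cell inequalities. Equation \eqref{affine} reads $z=\mathsf A(w,u)$ on the left and $z=\mathsf H(w,u)$ on the right. The links to $o$ give the equations $x=b$.

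For part 2, the required strengths satisfy $X_W=a_0(1-\mu_1/2+O(\mu_1^2))$ and $\varphi_0<\gamma_2^{-2}\le X_U/X_W\le1$. Apply Lemma~\ref{gate}(4) and Lemma~\ref{slider}(3,4).
\end{proof}

\section{Universality and complexity of the symmetric models}

\subsection{Universality}

\begin{Theorem}[Universality]\label{universal}
Fix $r\ge2$. Let $K\subset\mathbb R^d$ be a nonempty compact set defined by finitely many polynomial equations and weak inequalities with rational coefficients. There are an alignment, taxa $l_0,l_1,\dots,l_d$, and positive rational numbers $c_1,c_2$ with the following properties.
\begin{enumerate}
\item All maximum likelihood trees have the same topology, and their branch lengths are finite. If $K$ is defined by equations alone, their branch lengths are also positive.
\item The map
\[
T\longmapsto\bigl(c_2\,e^{-d_T(l_0,l_i)}-c_1\bigr)_{i=1}^d
\]
is a homeomorphism from $\mathcal M$ onto $K$.
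\end{enumerate}
\end{Theorem}

\begin{proof}
Introduce new variables for the monomials in the defining polynomials, for their factors, and for the left side of each inequality $g\ge0$. This replaces $K$ by the graph of a polynomial map on $K$, which projects homeomorphically onto $K$. So we may assume that $K$ is as in Lemma~\ref{circuit} for some $n$. Take its circuit, and the alignment of Theorem~\ref{links}.

A point of $K$ gives a solution of the circuit. By Lemma~\ref{decode}(2), it gives a unique admissible tree with regular gates that realizes this solution. This tree has $\ell=\ell^*$ by Theorem~\ref{links}(1,2). Hence $\mathcal M=\{T:\ell(T)=\ell^*\}$.

Conversely, let $T\in\mathcal M$. By Theorem~\ref{links}(3) and Lemma~\ref{decode}(1) with $\Delta=0$, the tree $T$ is admissible and its values solve the circuit. They therefore come from a point $\xi\in K$, and are all $1+O(\mu_2)$. By Lemma~\ref{gate}(3), every $p_1$ is on the outer handle. The proof of Lemma~\ref{decode}(1) then places every $p_2$ on the inner handle. So all gates are regular, and $T$ is the tree associated with $\xi$.

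Admissible trees with regular gates all have the same topology. The claims about lengths follow from Lemma~\ref{gate}(4) and Lemma~\ref{circuit}(1).

Let $l_i$ be the anchor of the left gate in the register of $x_i$. The labelings in $U$ are neutral on all four mute clades of that gate, so $X_U$ is the product of the parameters from $l_i$ to the top of the gate. Thus
\[
e^{-d_T(l_0,l_i)}=a_0\Theta X_U=a_0\Theta\alpha_U(1+\delta\xi_i).
\]
Take $c_1=1/\delta$ and $c_2=1/(a_0\Theta\alpha_U\delta)$. The map in part 2 is then a continuous bijection from the compact set $\mathcal M$ to $K$, and so it is a homeomorphism.
\end{proof}

\begin{Corollary}
Under each symmetric model:
\begin{enumerate}
\item Every nonempty finite simplicial complex is homeomorphic to the set of maximum likelihood trees of some alignment. So is every nonempty compact semialgebraic set or compact smooth manifold.
\item For every real algebraic number $\xi$, some alignment has a unique maximum likelihood tree, with positive finite branch lengths, in which $e^{-d_T(l_0,l_1)}$ generates the field $\mathbb Q(\xi)$.
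\end{enumerate}
\end{Corollary}

\begin{proof}
A complex on $d$ vertices is defined by $\xi_i\ge0$, $\sum_i\xi_i=1$, and $\prod_{i\in B}\xi_i=0$ for each non-face $B$. Compact semialgebraic sets and compact smooth manifolds have finite triangulations.

For part 2, define $K=\{\xi\}$ by the minimal polynomial of $\xi$ and a rational isolating interval with $\xi$ in its interior. Neither inequality is tight, so no branch has length zero.
\end{proof}

\subsection{Complexity}

The class $\ER$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. We use two published results.

The first is that it is $\ER$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$ \cite{AAM}. Replace the range condition on each $x$ by equations $2x-1=y^2$ and $2-x=z^2$ in new variables. We obtain an $\ER$-complete family of quadratic systems $f_j(\xi)=0$ with bounded integer coefficients, in which
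\begin{equation}\label{box}
\max_j|f_j(\xi)|\le1\quad\Longrightarrow\quad\xi\in[-3,3]^d .
\end{equation}

The second is a special case of \cite[Theorem 1]{JPT}. If an integer polynomial of degree at most $4$, with coefficients bounded by $H$ in absolute value, is positive on $[-3,3]^d$, then its minimum there is at least $(2H)^{-2^{O(d)}}$.

In the next theorem, alignments are written out site by site.

\begin{Theorem}\label{complexity}
Fix $r\ge2$.
\begin{enumerate}
\item Given an alignment and a rational number $L$, it is $\ER$-complete to decide whether some tree has likelihood at least $L$. This remains true if the topology is prescribed as part of the input.
\item From any system of integer polynomial equations, one can compute in polynomial time an alignment and a set $Y$ of taxa with the following property. If the system has a real solution, then $Y$ is a clade of every maximum likelihood tree. If it has none, then $Y$ is a clade of no maximum likelihood tree.
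\end{enumerate}
Consequently, a polynomial-time algorithm that returns the topology of one maximum likelihood tree would imply $\mathrm P=\ER$.
\end{Theorem}

\begin{proof}
For part 1, a topology and real parameters form a certificate that the pruning algorithm \cite{Fel} checks in polynomially many arithmetic operations. The problem is therefore in $\ER$ \cite{EHM}.

For hardness, apply our construction to a system $f$ as in \eqref{box}, and take $L=e^{S\ell^*}$. The proof of Theorem~\ref{universal} shows that $\ell^*$ is attained exactly when $f$ has a solution. In that case it is attained on the topology with regular gates, which is known in advance.

For part 2, we may again assume \eqref{box}. Add variables $s$, $g_j$ and $\zeta_0,\dots,\zeta_k$, where $k$ is chosen below, and consider the system
\begin{equation}\label{switch}
\begin{gathered}
s^2=1,\qquad g_j=f_j(\xi),\qquad (1+s)g_j=0,\\
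2\zeta_0=1,\qquad \zeta_{i+1}=\zeta_i^2,\qquad (1-s)\zeta_k=0 .
\end{gathered}
\end{equation}
It forces $\zeta_k=2^{-2^k}\neq0$. So it is solvable exactly when $f$ is, and every solution has $s=1$.

Take the gates and links of its circuit, and let $x_s=1+\delta s$ be the variable representing $s$. Add one more left gate, the \emph{switch}. Link its readout $W$ with factor $1$ to a right readout carrying the constant $1$. Link its readout $U$ with factor $1/(\gamma_2\varphi_0)$ to a right readout carrying $x_s$. These two links say that the switch has
\[
X_W=\alpha_W,\qquad X_U/X_W=\varphi_0(1+\delta s).
\]
Let $Y$ be the set of taxa in the inner $N_1\cup N_2$ of the switch.

Suppose that these two equations hold up to $\approx$. By Lemma~\ref{gate}(3), the point $p_1$ is on the outer handle, and so $Y$ is a clade exactly when $p_2$ is on the inner handle. If it is, then $X_U/X_W\ge\varphi_0$. If it is not, then $X_U/X_W\le\varphi_0(1+O(\mu_2^2))$ by Lemma~\ref{slider}(2). Since $\mu_2^2$ is much smaller than $\delta$, we conclude that
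\begin{equation}\label{read}
s\approx1\ \Longrightarrow\ Y\text{ is a clade},\qquad s\approx-1\ \Longrightarrow\ Y\text{ is not a clade}.
\end{equation}

Both positions of the switch can be realized with pure readouts $W$ and $U$. For $s=1$ this is Lemma~\ref{gate}(4). For $s=-1$, move $p_2$ from the centre of the inner fork along the stem of $N_1$. The labelings in $U$ stay pure with a common strength, while $X_U/X_W$ varies continuously from $\varphi_0$ to $\varphi_0(1-r\mu_2+O(\mu_2^2))$. It therefore passes through $\varphi_0(1-\delta)$. Then choose $p_1$ as in the proof of Lemma~\ref{gate}(4).

If $f$ has a solution, then $\ell^*$ is attained. Every maximum likelihood tree then encodes an exact solution of \eqref{switch}, so it has $s=1$, and $Y$ is a clade.

Suppose that $f$ has no solution. Take $\xi=0$, $s=-1$, $g_j=f_j(0)$ and $\zeta_i=2^{-2^i}$. This point satisfies \eqref{switch} except for the last equation, which fails by $2\cdot2^{-2^k}$. Lemma~\ref{circuit}(3), Lemma~\ref{decode}(2) and Theorem~\ref{links}(2) give a tree with
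\[
\ell\ge\ell^*-\Delta,\qquad \Delta=\eps^{-O(1)}2^{-2^k}.
\]
Every maximum likelihood tree also satisfies this bound. By Theorem~\ref{links}(3), Lemma~\ref{decode}(1) and Lemma~\ref{circuit}(2), an admissible tree with the same topology encodes a point that satisfies \eqref{switch} up to $\approx$. In particular, $s\approx1$ or $s\approx-1$.

If $s\approx1$, then $f_j(\xi)\approx0$ for all $j$, and $\xi\in[-3,3]^d$ by \eqref{box}. But on this box $\sum_jf_j^2\ge2^{-2^M}$, where $M$ is polynomial in the size of $f$ and does not depend on $k$. The number $1/\eps$ is polynomial in $k$ and the size of $f$. So a polynomially large $k$ ensures both that $\Delta\le\eps^{C'}$ and that $s\approx1$ is impossible. Hence $s\approx-1$, and \eqref{read} shows that $Y$ is not a clade.
\end{proof}

\section{Conclusions and discussion}

In one dimension, the binary and Jukes--Cantor models are simple and the Kimura 2-parameter model is universal \cite{DM}. When the whole tree is estimated, the simple models are universal too. Their sets of optimal trees have every topological type that a compact semialgebraic set can have, although the likelihood is unimodal along each branch. Their optimal branch lengths admit no general formula in radicals and logarithms, and the decision problem for the optimal likelihood is not in NP unless $\mathrm{NP}=\ER$.

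These are worst-case results. The alignments are carefully designed, and their lengths are bounded by a polynomial of high degree. The likelihood differences in Theorem~\ref{complexity} can be doubly exponentially small, so we obtain no new hardness of approximation. Nothing here conflicts with good behavior on data generated by the model \cite{CLR}.

Our proof uses the full symmetry of the model, through the fact that a constant clade acts exactly as a leaf. This fails for unequal stationary frequencies and for unequal transition and transversion rates. We leave open whether exact universality holds for each fixed rate matrix of those kinds, and whether it holds under a molecular clock.

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{freeze}]
Write $P_v$ for probabilities on the topology of $F$ with $q_e=e^{v_e}$, and $q_e^0$ for the values in $F$. Each $q^0_e$ lies between two positive constant multiples of $\mu$. Let $\bar\nu$ be the total weight of the partial sites, so that $\nu_0=1-\bar\nu-\sum_e\nu_e$.

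We may assume that $P_T(\omega)>0$ for every partial site of positive weight. Otherwise both sides of part 1 are $-\infty$, and the hypothesis of part 2 fails.

\medskip\noindent\emph{Step 1: factorization.}
Let $T$ expand $F$, with $v(T)$ finite. A constant group acts as a leaf and contributes the factor $\pi_i(T)$. Hence
\begin{equation}\label{factor}
\ell(T)=\ell^\flat(T)+\Phi_T(v(T)),
\end{equation}
where
\[
\Phi_T(v)=\nu_0\log P_v(0)+\sum_e\nu_e\log P_v(\chi_e)+\sum_{\text{partial sites}}\frac\nu r\sum_{k\in\Omega}\log P_v(\beta+k\mid\omega).
\]
In the conditional probabilities, the active groups are the clades of $T$, stems included. All other edges are those of $F$, with parameters given by $v$. We regard $\Phi_T$ as a function of $v$ with $T$ held fixed.

\medskip\noindent\emph{Step 2: the value and gradient at $v^0$ do not depend on $T$.}
Consider a partial site with $I\ne\emptyset$, and let $\beta_1,\beta_2,\dots$ be the restrictions of $\beta$ to its neutral clades. Let $\sigma_b$ be the state at the top of the $b$-th clade. By the Markov property,
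\[
P_v(\beta+k\mid\omega)=\prod_bP_v(\beta_b)\cdot\mathbb E_v\Bigl[\prod_bm_{\beta_b+k}(\sigma_b)\Bigm|\omega\Bigr].
\]
At $v^0$ all these patterns equal $1$. So the expectation equals $1$, and the gradient of its logarithm is
\[
\sum_b\mathbb E_{v^0}\bigl[\nabla m_{\beta_b+k}(\sigma_b)\bigm|\omega\bigr].
\]
The sum of this expression over $k$ is zero, because $\sum_km_{\beta_b+k}=r$ for all $v$.

For a partial site with $I=\emptyset$, regard $\beta$ as a single piece $\beta_1$. Put
\[
\eta_e(v)=\log\frac{P_v(\chi_e)}{P_v(0)},\qquad \Psi(v)=(1-\bar\nu)\log P_v(0)+\sum_{\text{partial sites}}\nu\sum_b\log P_v(\beta_b).
\]
We have shown that $\Phi_T$ and $\Psi+\sum_e\nu_e\eta_e$ have the same value and gradient at $v^0$. Call this value $C_0$. Part 1 now follows from \eqref{factor}.

\medskip\noindent\emph{Step 3: the split weights.}
For a labeling $\chi$ of the leaves of $F$,
\begin{equation}\label{gibbs}
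P_v(\chi)=\frac{Y_\chi(v)}{r\prod_e(1+(r-1)q_e)} .
\end{equation}
Here $Y_\chi$ is the sum, over extensions of $\chi$ to all vertices, of the product of $q_e$ over the edges where the state changes. These products define a probability distribution on extensions. The gradient and Hessian of $\log Y_\chi$ are the mean and covariance of the indicators of change under this distribution.

On the box $\|v-v^0\|_\infty\le1$, the extensions with at least two changes contribute $\Os(\mu^2)$ to $Y_\chi$. The only other extension of the constant site has no change, and the only other extension of $\chi_e$ has one change, on $e$. Hence at $v^0$,
\[
\frac{\partial\eta}{\partial v}=\mathrm{Id}+\Os(\mu),\qquad \frac{\partial\Psi}{\partial v_e}=-(r-1)q_e^0+\Os(\mu^2).
\]
So $\eta$ is a coordinate system near $v^0$. Define $\nu_e=-\partial\Psi/\partial\eta_e$ at $v^0$. Then $\nabla\Phi_T(v^0)=0$ for every $T$, and
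\begin{equation}\label{weights}
\nu_e=(r-1)q_e^0+\Os(\mu^2)>0 .
\end{equation}
Also $\nu_0=1-\Os(\mu)>0$. These weights are found by solving a rational linear system of polynomial size.

\medskip\noindent\emph{Step 4: the weights are tame.}
For a fork this is immediate, since $\nu_e$ is affine in the weights of the partial sites, with coefficients from a finite list of rational functions of $\mu$. For the main frame we show that the inverse of $v\mapsto\eta$ is local.

At an interior vertex with edges $e_1,e_2,e_3$, let $s_1,s_2,s_3$ be the images under $J$ of the strengths of the three clades with that top. Summing over the state at the vertex gives
\[
e^{\eta_{e_1}}=\frac{s_1+s_2s_3+(r-2)s_1s_2s_3}{1+(r-1)s_1s_2s_3},
\]
and similarly for $e_2$ and $e_3$. At $v^0$ each $s_i$ has order $\mu$, so the Jacobian of these three functions with respect to $(\log s_i)$ is $\mathrm{Id}+O(\mu)$. Thus the differential of each strength is a combination of just three of the $d\eta_e$. Its coefficients are fixed rational functions of $s_1,s_2,s_3$. The strengths at $v^0$ come from a finite list, so these coefficients are tame.

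Each edge parameter is a rational function of at most three strengths. It is either a strength itself or has the form $a/(a'*a'')$. Each $P_v(\beta_b)$ is a polynomial, from a finite list, in boundedly many edge parameters. Finally, root $F$ at a leaf and apply \eqref{pair} at each interior vertex. This writes $\log P_v(0)$ as a constant plus a sum of terms $\log(1+(r-1)a'a'')$, one for each interior vertex, and one more term for the root edge. Each term is the logarithm of a fixed rational function of the three strengths at one vertex.

It follows that $\partial\Psi/\partial\eta_e$ is a sum of products of boundedly many tame numbers. So the $\nu_e$ are tame, and so is $\nu_0$.

\medskip\noindent\emph{Step 5: concavity.}
On the box $\|v-v^0\|_\infty\le1$, the covariance description in Step 3 shows that the Hessian of $\log Y_0$ is $\Os(\mu^2)$. The Hessian of $\log Y_{\chi_e}$ is $\Os(\mu)$, and this term has weight $O(\mu)$.

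Each $P_v(\beta+k\mid\omega)$ is a ratio of two polynomials in $q$ that have non-negative coefficients and degree at most one in each variable. The Hessian of its logarithm is therefore a difference of two covariance matrices of indicators. Its entries are at most $1$ in absolute value, whatever $T$ is, and these terms have total weight $\Os(\mu^3)$.

Including the denominator of \eqref{gibbs}, we get
\[
\nabla^2\Phi_T=-\operatorname{diag}\bigl((r-1)q_e\bigr)+\Os(\mu^2)\preceq-2\mu^2\,\mathrm{Id}.
\]
Hence $\Phi_T(v)\le C_0-\mu^2\|v-v^0\|^2$ on the box. By \eqref{factor}, it remains to show that a tree with $\ell(T)\ge\ell(T^0)-\mu^2$ expands $F$ and has $v(T)$ in the box.

\medskip\noindent\emph{Step 6: all other trees are worse.}
Group the sites into orbits under permutations of $\Omega$, and let $f$ be the distribution of orbits in the alignment. Up to a constant, $\ell(T)=-\mathrm{KL}(f\,\|\,P_T)$.

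Both $f$ and $P_{T^0}$ give the orbit of $\chi_e$ mass $(r-1)q_e^0+\Os(\mu^2)$, by \eqref{weights} and \eqref{gibbs}. Both give the constant orbit mass $1-(r-1)\sum_eq_e^0+\Os(\mu^2)$. Since $\log x\le x-1$, these orbits contribute at most $\Os(\mu^2)$ to $\mathrm{KL}(f\,\|\,P_{T^0})$. The other orbits have total $f$-mass $\Os(\mu^3)$, and each has probability at least $\mu^{\Os(1)}$ under $T^0$. They contribute at most $\Os(\mu^3\log(1/\mu))$. Thus $\mathrm{KL}(f\,\|\,P_{T^0})=\Os(\mu^2)$, and by hypothesis the same is true for $T$.

The squared Hellinger distance is at most the Kullback--Leibler divergence. By the triangle inequality, every union $B$ of orbits therefore satisfies
\[
\Bigl|\sqrt{P_T(B)}-\sqrt{P_{T^0}(B)}\Bigr|=\Os(\mu).
\]
Take $B$ to be the event that taxa $i$ and $j$ differ. Its probability is $(1-1/r)(1-e^{-d_T(i,j)})$, which is $\Os(\mu)$ for $T^0$. We obtain
\begin{equation}\label{dist}
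d_T(i,j)=d_{T^0}(i,j)+\Os(\mu^{3/2})\qquad\text{for all taxa }i,j.
\end{equation}

Each edge of $F$ corresponds to an edge of $T^0$ whose length has order $\mu$. Let $i,i'$ be taxa on one side of it and $j,j'$ taxa on the other. By \eqref{dist},
\[
d_T(i,j)+d_T(i',j')>d_T(i,i')+d_T(j,j'),
\]
so $T$ induces the quartet $ii'|jj'$. A tree that induces all quartets across a bipartition of the taxa has that bipartition as a split. So $T$ has all the splits of $F$, and since $F$ is binary, $T$ expands $F$.

Every edge of $T$ inside a group, other than the stem, lies between two taxa of that group. By \eqref{dist} it has length $\Os(\mu^{3/2})$. The strength of the group is therefore $1+\Os(\mu^{3/2})$ times the product of the parameters from its top to any one of its taxa. The same holds for $T^0$.

Choose one taxon from each group. In the induced tree, each length is a fixed linear combination of at most four distances. By \eqref{dist}, the parameters that $T$ induces on $F$ differ from those of $F$ by $\Os(\mu^{3/2})$. Since $q_e^0$ has order $\mu$, we conclude that $\|v(T)-v^0\|_\infty=\Os(\mu^{1/2})\le1$.
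\end{proof}

\end{document}
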